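\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\bt}{\bs{\beta}}
\newcommand{\hbt}{\hat{\bt}}
\newcommand{\hbtB}{\hbt_{\mathrm{BMN}}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bL}{\bs{L}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\va}{\bs{a}}
\newcommand{\vc}{\bs{c}}
\newcommand{\vt}{\bs{t}}
\newcommand{\vu}{\bs{u}}
\newcommand{\inP}{\overset{P}{\longrightarrow}}
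\newcommand{\inL}{\overset{L^1}{\longrightarrow}}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}

\begin{document}

\title{Rotational Symmetry Determines the Batch Minimum Norm Risk
in Overparametrized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting the data into small batches can prevent the risk of minimum-norm
regression from diverging at the interpolation point. Stein Ioushua, Hasidim,
Shayevitz and Feder showed this for isotropic Gaussian features, by bounding
the limiting risk of a batch minimum-norm estimator from above and below. In
this paper, we give a short and elementary proof of their theorem, for all the
parameter values it covers. The proof in fact computes the limit exactly. It
shows that their upper bound on the parameter bias is attained, and that the
squared error itself converges in $L^1$. Our argument rests on a symmetry:
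after rescaling, the components of the per-batch estimators orthogonal to the
parameter are exactly uniform on a sphere, and are independent of the signal
and noise components. Beyond this, it uses only the Sherman--Morrison formula,
the law of large numbers, and two moments of the $\chi^2$ distribution.
\end{abstract}

\section{Introduction}

Large regression problems are often solved in pieces, by fitting each batch of
samples separately and then merging the fits, typically by averaging, see
e.g.~\cite{zhang2015,dobriban2021}. When there are more parameters than
samples, a standard fit is the minimum norm (min-norm) interpolator. Its risk
under Gaussian features is well understood, and diverges as the number of
samples approaches the number of parameters~\cite{belkin2020,hastie2022}.
Stein Ioushua, Hasidim, Shayevitz and Feder~\cite{source} proposed to use
min-norm twice, first inside each small batch and then to merge the results.
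Their main theorem bounds the limiting risk of this batch minimum norm (BMN)
estimator, and shows that it stays finite at the usual interpolation point
whenever a batch holds at least two samples. The proof is long, because the
features and the noise of the merging step depend on the parameter and on each
other. Does this dependence really call for heavy tools? We show that it does
not: it is confined to two scalars per batch, and the limiting risk is a
function of their second moments.

\subsection{Our Contribution}

We give a self-contained proof of~\cite[Theorem~3]{source}. The only earlier
proof we know of is the original one, which takes eleven lemmas and treats the
two parts of the risk by different methods. For the parameter bias, it adds
one batch at a time, estimates each increment by a normal approximation in the
Wasserstein metric~\cite{chatterjee2008} together with a local Lipschitz
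bound, and compares the resulting recursion to a differential equation. For
the excess noise, it replaces the feature matrix by an idealized one, and
compares the two inverse Gram matrices using estimates on the smallest
eigenvalue of a Wishart matrix.

Our proof has none of these steps. We write both parts of the risk as rational
functions of the same three quadratic forms, in the actual model rather than
an idealized one. By symmetry, the matrix of these forms is independent of the
vectors it acts on, in every finite dimension. The limits of the forms then
follow from two short lemmas. One computes moments inside a single batch, and
the other passes from Gaussian rows to spherical rows by a conditional
expectation.

Several ingredients are borrowed. Separating the column in the direction of
the parameter via the Sherman--Morrison formula, approximating the per-batch
coefficients by the samples, and conditioning on these samples all come from
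the noise analysis in~\cite{source}. Two of our three limits appear there for
the idealized model~\cite[Lemma~11]{source}. For ordinary min-norm, rotational
symmetry and the $\chi^2$ law of the reciprocal diagonal entries of an
inverse-Wishart matrix were used in~\cite{belkin2020}. Relating spherical Gram
matrices to Wishart matrices through the lengths of Gaussian vectors is also
standard, see e.g.~\cite{paquette2021}. What we add is the exact independence
in the actual model, its use for the bias as well as the noise, and the
evaluation of the third, mixed form.

\subsection{Ramifications}

\textbf{Exact risk.} Based on simulations, it was suggested
in~\cite[Section~7.3]{source} that the upper bound on the bias may be tight.
We confirm this, and also evaluate the term responsible for the gap between
the noise bounds.

\textbf{Mode of convergence.} The Wasserstein method controls only the
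expected bias, as explained in~\cite[Section~10]{source}. Our limits hold in
$L^1$ for the squared error, and hence also for the conditional risk given the
features.

\section{Organization}

Section~\ref{sec:prelim} collects the classical facts we use.
Sections~\ref{sec:setup} and~\ref{sec:bmn} recall the model and the estimator.
The exact limit and the bounds of~\cite{source} are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, with the
computations placed in Appendix~\ref{app:proofs}. Section~\ref{sec:shrink}
applies the argument to shrinkage, and Section~\ref{sec:discussion} comments
on its scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors and matrices are set in bold, and vectors are columns. A vector or
matrix is \textit{standard Gaussian} if its entries are
i.i.d.~$\mathcal{N}(0,1)$. The symbol $\chi^2_k$ denotes a chi-squared random
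variable with $k$ degrees of freedom. We denote convergence in probability and
in $L^1$ by $\inP$ and $\inL$. Recall that the former implies the latter for a
uniformly integrable sequence, and in particular for one that is bounded in
$L^2$ or dominated by an $L^1$-convergent sequence.

\subsection{Inverse Gram Matrices}

If $\bs{K}$ is positive definite and $\bM=\bs{K}^{-1}$, then the
Sherman--Morrison formula gives, for any vectors $\vt$ and $\bs{x}$,
\begin{align}\label{eq:SM}
 \bs{x}^T(\vt\vt^T+\bs{K})^{-1}\bs{x}
 =\bs{x}^T\bM\bs{x}-\frac{(\vt^T\bM\bs{x})^2}{1+\vt^T\bM\vt}.
\end{align}
We need just one fact about random matrices. It is
classical~\cite[Theorem~3.2.12]{muirhead1982}, and its short proof is recalled
in Appendix~\ref{app:wishart}.

\begin{prop}\label{prop:wishart}
Let $\bG\in\RR^{k\times d}$ be standard Gaussian with $k\leq d$, and let
$\bZ\in\RR^k$ be independent of $\bG$. Then
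\begin{align}
 \bZ^T(\bG\bG^T)^{-1}\bZ\eqlaw\frac{\|\bZ\|^2}{\chi^2_{d-k+1}},
\end{align}
where the denominator is independent of $\bZ$.
\end{prop}

It will be used together with the moments, valid for $k>4$,
\begin{align}\label{eq:chi}
 \E\frac{1}{\chi^2_k}=\frac{1}{k-2},\qquad
 \E\frac{1}{(\chi^2_k)^2}=\frac{1}{(k-2)(k-4)}.
\end{align}

\section{Problem Setup}\label{sec:setup}

As in~\cite{source}, we observe a standard Gaussian feature matrix
$\bX\in\RR^{n\times p}$ and the samples
\begin{align}
 \bY=\bX\bt+\bW,
\end{align}
where $\bt\in\RR^p$ is deterministic with $\|\bt\|=r>0$, and
$\bW\sim\mathcal{N}(\bs{0},\sigma^2\bI)$ is independent of $\bX$. The
\textit{risk} of an estimator $\hbt$ is
$R(\hbt)\triangleq r^{-2}\E\|\hbt-\bt\|^2$, averaged over both $\bX$ and
$\bW$. Put
\begin{align}
 \gamma\triangleq\frac{p}{n},\qquad
 \snr\triangleq\frac{r^2}{\sigma^2},\qquad
 \xi\triangleq\frac{r^2}{r^2+\sigma^2}\in(0,1].
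\end{align}
For $\gamma>1$, the min-norm estimator $\bX^T(\bX\bX^T)^{-1}\bY$ has limiting
risk~\cite{belkin2020,hastie2022}
\begin{align}\label{eq:MN}
 1-\frac{1}{\gamma}+\frac{1-\xi}{\xi}\cdot\frac{1}{\gamma-1}.
\end{align}
This formula is quoted for comparison only.

\section{Batch Minimum-Norm Estimation}\label{sec:bmn}

The estimator of~\cite{source} splits the data into $m\triangleq n/b$ disjoint
batches of size $b$, written $\bY_j=\bX_j\bt+\bW_j$ for $j=1,\ldots,m$.
Multiplying batch $j$ on the left by $\bY_j^T(\bX_j\bX_j^T)^{-1}$ compresses
it into one equation, whose feature vector is the min-norm estimate computed
from that batch. Together, these $m$ equations form the \textit{modified
model}
\begin{align}\label{eq:modified}
 \bY'=\bX'\bt+\bW',
\end{align}
in which row $j$ of $[\,\bY'\;\;\bX'\;\;\bW'\,]$ is
$\bY_j^T(\bX_j\bX_j^T)^{-1}[\,\bY_j\;\;\bX_j\;\;\bW_j\,]$. The BMN estimator
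is
\begin{align}
 \hbtB\triangleq\bX'^T(\bX'\bX'^T)^{-1}\bY'.
\end{align}

Let $\bL'\triangleq\bX'^T(\bX'\bX'^T)^{-1}\bX'$ be the projection onto the row
space of $\bX'$. The error $\hbtB-\bt$ is the sum of the orthogonal vectors
$(\bL'-\bI)\bt$ and $\bX'^T(\bX'\bX'^T)^{-1}\bW'$. Hence
$r^{-2}\|\hbtB-\bt\|^2=B+V$, where
\begin{align}\label{eq:BV}
 B\triangleq 1-\frac{1}{r^2}\,\bt^T\bL'\bt,\qquad
 V\triangleq\frac{1}{r^2}\,\bW'^T(\bX'\bX'^T)^{-1}\bW'.
\end{align}
In the terminology of~\cite{source}, $\E B$ is the \textit{parameter bias} and
$\E V$ is the \textit{excess noise}.

\section{Main Result}\label{sec:main}

In all limits below, $n,p\to\infty$ while $b$, $\gamma$ and $\xi$ remain
constant. Define
\begin{align}\label{eq:constants}
 \tau\triangleq\frac{1+(b-1)\xi}{\gamma b-1},\quad
 \rho\triangleq\frac{(b-1)(1-\xi)}{\gamma b-1},\quad
 \nu\triangleq\frac{1-\xi}{\xi}\cdot\frac{b-(b-1)\xi}{\gamma b-1}.
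\end{align}

\begin{theorem}\label{thm:main}
For every integer $b\geq1$, every $\xi\in(0,1]$ and every $\gamma>1/b$,
\begin{align}\label{eq:limits}
 B\inL\frac{1}{1+\tau},\qquad V\inL\nu-\frac{\rho^2}{1+\tau}.
\end{align}
In particular, $R(\hbtB)$ converges to the sum of these two limits.
\end{theorem}

The main theorem of~\cite{source}, with its separate bounds on the two parts
of the risk, is a direct consequence.

\begin{cor}[Theorem 3 in~\cite{source}]\label{cor:bounds}
Let $\gamma>1/b$ and $C_{\gamma,\xi,b}\triangleq1-\frac{\tau}{1+\tau}$. Then
\begin{align}
 \left(1-\frac{1}{\gamma b}\right)^{1+(b-1)\xi}
 &\leq\lim_{p\to\infty}\E B\leq\frac{\gamma b-1}{\gamma b+(b-1)\xi},
 \label{eq:bias_bounds}\\
 \frac{1-\xi}{\xi}\cdot\frac{b-(b-1)\xi}{\gamma b-1}\cdot C_{\gamma,\xi,b}
 &\leq\lim_{p\to\infty}\E V
 \leq\frac{1-\xi}{\xi}\cdot\frac{b-(b-1)\xi}{\gamma b-1},
 \label{eq:noise_bounds}
\end{align}
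and $\lim_{p\to\infty}R(\hbtB)$ lies between the sum of the lower bounds and
the sum of the upper bounds.
\end{cor}

Adding the two limits in~\eqref{eq:limits} gives the closed form
\begin{align}\label{eq:closed}
 \lim_{p\to\infty}R(\hbtB)=1-\frac{b}{\gamma b+(b-1)\xi}
 \left(1-\frac{1-\xi}{\xi}\cdot\frac{\gamma b}{\gamma b-1}\right),
\end{align}
which equals~\eqref{eq:MN} when $b=1$. Thus the limiting risk of BMN is below
that of the null estimator exactly when $\snr>\gamma b/(\gamma b-1)$. The
batch size can also be tuned on~\eqref{eq:closed} directly, rather than on an
upper bound.

The plan of the proof is as follows. We align $\bt$ with the first axis, and
rescale the equations in~\eqref{eq:modified} so that the last $p-1$
coordinates of every feature vector have the same length. Then~\eqref{eq:SM}
expresses $B$ and $V$ through three quadratic forms, which converge to $\tau$,
$\rho$ and $\nu$ (Lemma~\ref{lem:key}). The bias is treated in
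Subsection~\ref{sec:bias}, the noise in Subsection~\ref{sec:noise}, and the
corollary in Subsection~\ref{sec:gap}.

\section{Proof of Main Result}\label{sec:proof}

\subsection{Asymptotic Parameter Bias}\label{sec:bias}

The pair $(B,V)$ is unchanged if $\bt$ and $\bW$ are divided by $r$, or if
$(\bX,\bt)$ is replaced by $(\bX\bs{O},\bs{O}^T\bt)$ for an orthogonal matrix
$\bs{O}$. We may therefore assume that
\begin{align}
 \bt=[1,0,\ldots,0]^T,\qquad\sigma^2=\frac{1-\xi}{\xi}.
\end{align}
Put $d\triangleq p-1$. Since $p=\gamma bm$ and $\gamma b>1$, we may also
assume that $d>\max\{m,b\}+3$. Split off the first column of each batch:
\begin{align}
 \bX_j=[\,\va_j\;\;\bG_j\,],\qquad\bY_j=\va_j+\bW_j,\qquad
 \bS_j\triangleq\tfrac{1}{d}\,\bG_j\bG_j^T.
\end{align}
Here $\bG_j\in\RR^{b\times d}$ is standard Gaussian and independent of
$(\va_j,\bW_j)$.

Multiplying an equation of~\eqref{eq:modified} by a nonzero scalar, even a
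random one, changes none of $\hbtB$, $B$ and $V$. Since
$\bX_j\bX_j^T=d\bS_j+\va_j\va_j^T$, we may replace the coefficient vector
$(\bX_j\bX_j^T)^{-1}\bY_j$ by its multiple
\begin{align}\label{eq:A}
 \bA_j\triangleq\frac{\vc_j}{(\vc_j^T\bS_j\vc_j)^{1/2}},\qquad
 \text{where }\ \vc_j\triangleq
 \left(\bS_j+\tfrac{1}{d}\,\va_j\va_j^T\right)^{-1}\bY_j.
\end{align}
This is well defined, as almost surely $\bS_j$ is invertible and
$\bY_j\neq\bs{0}$. With this scaling, $\bX'=[\,\vt\;\;\bU\,]$ and $\bW'=\bQ$,
where the $j$th rows of $\vt$, $\bU$ and $\bQ$ are
\begin{align}\label{eq:tuQ}
 t_j\triangleq\bA_j^T\va_j,\qquad
 \vu_j^T\triangleq\bA_j^T\bG_j,\qquad
 Q_j\triangleq\bA_j^T\bW_j.
\end{align}
Both parts of the theorem come from the next lemma.

\begin{lemma}\label{lem:key}
The matrix $\bM\triangleq(\bU\bU^T)^{-1}$ exists almost surely, and
\begin{align}
 \vt^T\bM\vt\inL\tau,\qquad\vt^T\bM\bQ\inL\rho,\qquad\bQ^T\bM\bQ\inL\nu.
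\end{align}
\end{lemma}

We first deduce the limit of the bias, and then return to the lemma.

\begin{proof}[Proof of the bias limit in Theorem~\ref{thm:main}]
We have $\bX'\bt=\vt$ and $\bX'\bX'^T=\vt\vt^T+\bU\bU^T$. By~\eqref{eq:SM} and
Lemma~\ref{lem:key},
\begin{align}
 B=1-\vt^T(\vt\vt^T+\bU\bU^T)^{-1}\vt
  =\frac{1}{1+\vt^T\bM\vt}\inP\frac{1}{1+\tau}.
\end{align}
As $0\leq B\leq1$, the convergence holds in $L^1$ as well.
\end{proof}

Lemma~\ref{lem:key} relies on two facts, both proved in
Appendix~\ref{app:lemmas}. The first concerns a single batch, and reflects the
convergence of $\bA_j$ to $\bY_j/\|\bY_j\|$.

\begin{lemma}\label{lem:moments}
As $d\to\infty$, the moments $\E t_1^4$ and $\E Q_1^4$ stay bounded, and
\begin{align}
 \E t_1^2\to(\gamma b-1)\tau,\qquad
 \E t_1Q_1\to(\gamma b-1)\rho,\qquad
 \E Q_1^2\to(\gamma b-1)\nu.
\end{align}
\end{lemma}

The second is an asymptotic version of Proposition~\ref{prop:wishart} for
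spherical rows.

\begin{lemma}\label{lem:sphere}
Let $m,d\to\infty$ with $m/(d-m)\to\kappa\in(0,\infty)$. Let
$\bU\in\RR^{m\times d}$ have independent rows, uniform on the sphere of radius
$\sqrt{d}$. Let $\bZ\in\RR^m$ be independent of $\bU$, with i.i.d.~entries
whose law may depend on $d$, such that $\E Z_1^2\to s$ and $\E Z_1^4=O(1)$.
Then
\begin{align}
 \bZ^T(\bU\bU^T)^{-1}\bZ\inL\kappa s.
\end{align}
\end{lemma}

Rotational symmetry ties the two together.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By~\eqref{eq:A}, $\|\vu_j\|^2=d\,\bA_j^T\bS_j\bA_j=d$. Fix an orthogonal
matrix $\bs{O}\in\RR^{d\times d}$ and replace $\bG_j$ by $\bG_j\bs{O}$. This
preserves the joint law of $(\va_j,\bW_j,\bG_j)$. It leaves $\bS_j$ unchanged,
hence also $\bA_j$, $t_j$ and $Q_j$, and it sends $\vu_j$ to $\bs{O}^T\vu_j$.
Therefore
\begin{align}
 (t_j,Q_j,\vu_j)\eqlaw(t_j,Q_j,\bs{O}^T\vu_j).
\end{align}
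Averaging over a uniformly random $\bs{O}$ shows that $\vu_j$ is uniform on
the sphere of radius $\sqrt{d}$ and independent of $(t_j,Q_j)$.

The batches are i.i.d., so the pairs $(t_j,Q_j)$ are i.i.d., the rows of $\bU$
are independent, and $\bU$ is independent of $(\vt,\bQ)$. Since $m<d$, the
rows of $\bU$ are almost surely linearly independent, so $\bM$ exists. Now
apply Lemma~\ref{lem:sphere} with $\kappa=1/(\gamma b-1)$ to each of the
vectors $\bZ=\vt$, $\bQ$ and $\vt+\bQ$. By Lemma~\ref{lem:moments}, its moment
conditions hold, and the three limits are $\tau$, $\nu$ and $\tau+2\rho+\nu$.
Subtracting the first two from the third gives $\vt^T\bM\bQ\inL\rho$.
\end{proof}

\subsection{Asymptotic Excess Noise}\label{sec:noise}

\begin{proof}[Proof of the noise limit in Theorem~\ref{thm:main}]
Again by~\eqref{eq:SM} and Lemma~\ref{lem:key},
\begin{align}\label{eq:V}
 V=\bQ^T\bM\bQ-\frac{(\vt^T\bM\bQ)^2}{1+\vt^T\bM\vt}
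 \inP\nu-\frac{\rho^2}{1+\tau}.
\end{align}
Moreover, $0\leq V\leq\bQ^T\bM\bQ$, and the right-hand side converges in
$L^1$. Hence $V$ converges in $L^1$ too.
\end{proof}

\subsection{On the Bounds and Their Gap}\label{sec:gap}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
The upper bound in~\eqref{eq:bias_bounds} equals $1/(1+\tau)$, so it holds
with equality. The lower bound is Bernoulli's inequality with exponent
$h\triangleq1+(b-1)\xi\geq1$:
\begin{align}
 \left(1-\frac{1}{\gamma b}\right)^{-h}
 =\left(1+\frac{1}{\gamma b-1}\right)^{h}
 \geq1+\frac{h}{\gamma b-1}=1+\tau.
\end{align}
Next, Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality give
$\rho^2\leq\tau\nu$. Thus
\begin{align}\label{eq:CS}
 \nu\left(1-\frac{\tau}{1+\tau}\right)\leq\nu-\frac{\rho^2}{1+\tau}\leq\nu,
\end{align}
which is~\eqref{eq:noise_bounds}. Finally, $R(\hbtB)=\E B+\E V$.
\end{proof}

The upper bound of~\cite{source} therefore exceeds the limiting risk by
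exactly
\begin{align}
 \frac{\rho^2}{1+\tau}
 =\frac{(b-1)^2(1-\xi)^2}{(\gamma b-1)(\gamma b+(b-1)\xi)}.
\end{align}
This vanishes for $b=1$ and for $\xi=1$, and is $O(\gamma^{-2})$ for large
$\gamma$, consistent with the simulations reported there.

\section{Batch Minimum Norm with Shrinkage}\label{sec:shrink}

Shrinking BMN by the factor $\xi$ was proposed in~\cite[Section~8]{source}.
Its analysis needs nothing beyond Lemma~\ref{lem:key}.

\begin{cor}\label{cor:shrink}
Let $\gamma>1/b$ and $\eta\triangleq\frac{1-\xi}{\gamma b-1}$. Then
\begin{align}
 \lim_{p\to\infty}R(\xi\hbtB)=\frac{1}{1+\tau}+\eta-\frac{\eta^2}{1+\tau}.
\end{align}
\end{cor}

\begin{proof}
Shrinking replaces the samples $\vt+\bQ$ by $\xi(\vt+\bQ)=\vt+\bQ'$, where
$\bQ'\triangleq\xi\bQ-(1-\xi)\vt$. So $B$ is unchanged, and $\bQ'$ takes the
place of $\bQ$ in $V$. By Lemma~\ref{lem:key} and~\eqref{eq:constants},
\begin{align}
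 \vt^T\bM\bQ'&\inL\xi\rho-(1-\xi)\tau=-\eta,\\
 \bQ'^T\bM\bQ'&\inL\xi^2\nu-2\xi(1-\xi)\rho+(1-\xi)^2\tau=\eta.
\end{align}
The argument of Subsection~\ref{sec:noise} now applies to $\bQ'$.
\end{proof}

Since $0\leq\eta\leq\tau$, the last two terms of this limit add up to a number
between $\eta\,C_{\gamma,\xi,b}$ and $\eta$. These are the variance bounds
in~\cite[Theorem~4]{source}.

\section{Discussion}\label{sec:discussion}

The modified model~\eqref{eq:modified} depends on the data nonlinearly, but it
keeps every rotational symmetry that fixes $\bt$. This is why each batch
enters the limit only through the second moments of $(t_j,Q_j)$. The effect of
batching can be read off from~\eqref{eq:constants}. Compared with an ordinary
sample, a compressed batch has $1+(b-1)\xi$ times the energy in the direction
of the parameter. In exchange, its noise has more energy and is correlated
with that direction.

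Like the theorem it reproves, our result is for a fixed batch size and
isotropic Gaussian features. Under a general feature covariance the rows of
$\bU$ are no longer spherical, and another argument would be needed. On the
other hand, the symmetry step uses only that $\bA_j$ is a function of
$(\va_j,\bW_j,\bS_j)$. It therefore also covers other per-batch coefficients
computed from $\bY_j$ and $\bX_j\bX_j^T$, such as ridge weights, for which
only Lemma~\ref{lem:moments} would have to be redone. This may help in
optimizing the coefficients, a question raised in~\cite[Section~10]{source}.

\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{Inverse Gram Matrices}\label{app:wishart}

\begin{proof}[Proof of Proposition~\ref{prop:wishart}]
Condition on $\bZ$. The law of $\bG$ is invariant under left multiplication by
orthogonal matrices, so the quadratic form is distributed as
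$\|\bZ\|^2[(\bG\bG^T)^{-1}]_{11}$. By the Schur complement formula,
$1/[(\bG\bG^T)^{-1}]_{11}$ is the squared distance from the first row of $\bG$
to the span of the other rows. That span has dimension $k-1$ almost surely and
is independent of the first row, so the squared distance is distributed as
$\chi^2_{d-k+1}$.
\end{proof}

\subsection{Proofs of the Lemmas in Subsection~\ref{sec:bias}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Since $\bA_1^T\bS_1\bA_1=1$, the Cauchy--Schwarz inequality and
Proposition~\ref{prop:wishart} give
\begin{align}
 t_1^2\leq\va_1^T\bS_1^{-1}\va_1
 \eqlaw\|\va_1\|^2\cdot\frac{d}{\chi^2_{d-b+1}}.
\end{align}
Hence $\E t_1^4=O(1)$ by~\eqref{eq:chi}. The same argument with $\bW_1$ in
place of $\va_1$ gives $\E Q_1^4=O(1)$.

The law of $(\va_1,\bW_1)$ does not depend on $d$, so we use the same pair for
all $d$. By the law of large numbers $\bS_1\inP\bI$, and then~\eqref{eq:A}
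gives $\bA_1\inP\bY_1/\|\bY_1\|$. The jointly Gaussian vectors $\bY_1$ and
$\va_1-\xi\bY_1$ have covariances $\bI/\xi$ and $(1-\xi)\bI$, and are
uncorrelated, hence independent. Thus
$\zeta\triangleq(\va_1-\xi\bY_1)^T\bY_1/\|\bY_1\|$ is $\mathcal{N}(0,1-\xi)$
and independent of $\bY_1$. Using $\bW_1=\bY_1-\va_1$, we obtain
\begin{align}
 t_1\inP\xi\|\bY_1\|+\zeta,\qquad Q_1\inP(1-\xi)\|\bY_1\|-\zeta.
\end{align}
The fourth moments are bounded, so the second moments converge. As
$\E\|\bY_1\|^2=b/\xi$,
\begin{align}
 \E t_1^2&\to\xi b+(1-\xi)=(\gamma b-1)\tau,\\
 \E t_1Q_1&\to(1-\xi)b-(1-\xi)=(\gamma b-1)\rho,\\
 \E Q_1^2&\to(1-\xi)^2b/\xi+(1-\xi)=(\gamma b-1)\nu,
\end{align}
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
We give the rows random lengths to make them Gaussian, and then average the
lengths out. Let $\ell_1,\ldots,\ell_m$ be i.i.d.~copies of
$(\chi^2_d/d)^{1/2}$, independent of $(\bZ,\bU)$. Then
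$\bG\triangleq\operatorname{diag}(\ell_1,\ldots,\ell_m)\,\bU$ is standard
Gaussian and independent of $\bZ$. By Proposition~\ref{prop:wishart},
\begin{align}
 H\triangleq\bZ^T(\bG\bG^T)^{-1}\bZ
 \eqlaw\frac{\|\bZ\|^2}{m}\cdot\frac{m}{\chi^2_{d-m+1}}.
\end{align}
The first factor tends to $s$ in $L^2$, since its mean tends to $s$ and its
variance is at most $\E Z_1^4/m$. The second tends to $\kappa$ in $L^2$
by~\eqref{eq:chi}. Hence $H\inL\kappa s$, and by Jensen's inequality also
$\E[H\mid\bZ,\bU]\inL\kappa s$.

Write $\bM=(\bU\bU^T)^{-1}$ and $\mu_k\triangleq\E\ell_1^{-k}$. The entries of
$(\bG\bG^T)^{-1}$ are $M_{ij}/(\ell_i\ell_j)$, so
\begin{align}\label{eq:average}
 \E[H\mid\bZ,\bU]
 =\mu_1^2\,\bZ^T\bM\bZ+(\mu_2-\mu_1^2)\sum_{j=1}^mZ_j^2M_{jj}.
\end{align}
Since $\E\ell_1^2=1$, Jensen's inequality and~\eqref{eq:chi} give
$1\leq\mu_1^2\leq\mu_2=\frac{d}{d-2}$. Thus $\mu_1^2\to1$ and
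$\mu_2-\mu_1^2\to0$. Also, by Proposition~\ref{prop:wishart}
and~\eqref{eq:chi},
\begin{align}
 \E M_{jj}\leq\mu_2\,\E M_{jj}=\E[(\bG\bG^T)^{-1}]_{jj}=\frac{1}{d-m-1}.
\end{align}
The sum in~\eqref{eq:average} is nonnegative, and its mean is therefore at
most $m\,\E Z_1^2/(d-m-1)=O(1)$. So the last term of~\eqref{eq:average} tends
to zero in $L^1$, and $\bZ^T\bM\bZ\inL\kappa s$.
\end{proof}

\end{document}
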